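# Quantum Bandits with Knapsacks: Tight Problem-Dependent Regret at Long Horizons and a Sharp Threshold for Inexact Re-solving

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Yang, Huang, Li and Ye gave a problem-dependent regret bound for quantum bandits with knapsacks (BwK) and asked for lower bounds. We determine how far their bound can be improved at long horizons, when consumption is sampled and observed and regret is measured against the LP relaxation. Consider nondegenerate instances with $m$ arms, $d$ resources, budget $bT$ and gap at least a known $\delta$, with $T$ at least polynomial in $md/(b\delta)$. For $m\ge3$, $d\ge2$ and small $b,\delta$ (with $\delta\le b$ if $d>2$), every quantum algorithm has worst-case regret
$$\Omega\Big(\frac{m\log T}{b\log(1/b)}+\frac1{b\delta}\Big).$$
We give an algorithm that matches both terms up to universal constants, plus a horizon-free term $(m\sqrt d/b)\,\mathrm{polylog}(md/(b\delta))$.

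We also find the accuracy that LP re-solving needs. Suppose the means are known, there are at least two arms, all arms are optimal and all resources bind. Let $\chi$ be the smallest optimal arm weight. If the arm distribution may be wrong by $\kappa/\log T$ in total variation, the worst-case regret is bounded for $\kappa<\chi$ and is $T^{1-\chi/\kappa+o(1)}$ for $\kappa>\chi$.

## 1 Introduction

In bandits with knapsacks [3], each pull earns a random reward and consumes random amounts of several resources. Play ends when a budget is exceeded. If the linear programming (LP) relaxation is nondegenerate, logarithmic regret is possible [7, 13]. Li, Sun and Ye [13] bound it using a gap $\delta$, the smallest optimal arm weight $\chi$, and the smallest singular value $\sigma$ of the optimal basis.

Quantum oracles make means cheaper to estimate. Without resources they give logarithmic worst-case regret [17], and the minimax rate is $\Theta(m\log(1+T/m))$ [14]; see also [18]. Su et al. [16] introduced quantum BwK. They improved the coefficient of $\log T$ in [13] and showed that their second phase tolerates an inexact LP solver. Senge [15] reports polylogarithmic regret, and $O(\log T)$ on nondegenerate instances, in a variant where coherent queries are charged their expected consumption. The lower bounds of [14, 18] involve no resources, so they leave open which of the factors in [16] are necessary.

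**Main results.** Table 1 gives the answer for long horizons. Throughout, $Q=3md/(b\delta)$, $\Lambda=\log Q$, and $A$ is a sufficiently large universal constant.

| Result | Setting | Coefficient of $\log T$ | Other terms |
|---|---|---|---|
| [13] | Classical, upper | $md/(b^3\delta^2)$ | $d^4/(b\min\{\chi,\delta\}\min\{1,\sigma\})^2$ |
| [16, Theorem 3] | Quantum, upper | $m\sqrt d/(b^2\delta)$ | as above |
| Theorem 2 | Quantum, upper | $m/(b\log(e/b))$ | $1/(b\delta)+m\sqrt d\,\Lambda^{O(1)}/b$ |
| Theorem 1 | Quantum, lower | $m/(b\log(1/b))$ | $1/(b\delta)$ |

*Table 1: Regret against the LP value. The second row omits logarithmic factors. Our bounds assume $T\ge Q^A$, and the lower bound has the parameter restrictions of Theorem 1.*

The optimal coefficient of $\log T$ contains neither $\delta$ nor $d$. Classically, a coefficient of order $m/\delta$ is needed even without resources [12]. The gap survives in an additive term $1/(b\delta)$, which is free of $m$, $d$, $\chi$ and $\sigma$, and which no quantum algorithm can remove.

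Our algorithm is given $\delta$ and needs a long horizon. The problem-dependent algorithm of [16] likewise takes instance parameters as input, and its analysis also assumes a long horizon.

Theorem 3 concerns the inexact solver. The regret theorem of [16] uses relative accuracy of order $1/\log^2T$. For their re-solving rule with known means, all arms optimal and all resources binding, we show that the right order is $1/\log T$. In total variation the threshold is exactly $\chi/\log T$.

**Techniques.** The first lower bound adapts the point-versus-interval polynomial argument of Liu, Li and Lui [14]. Our interval shrinks with the budget, which produces the factor $\log(1/b)$. The second is a random-walk argument. Inverse-gap losses of a similar kind are known in dynamic matching [11].

The algorithm guesses a solution at low confidence with an optimistic LP [1, 15] and then verifies it, as in [10]. Verifying a suboptimal arm requires only scalar estimates, so $\sqrt d$ does not multiply $\log T$. To exhaust many budgets together, we add a moving barrier to budget feedback of the kind used in [7]. The barrier potential comes from spectral sparsification [4] and adversarial bandits [2]. Weighting it by the dual prices removes the dimension from the final loss. Theorem 3 builds on the re-solving martingale of [9, 13].

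## 2 Preliminaries

### 2.1 Model and setup

Arm $i$ has a distribution of rewards in $[0,1]$ and consumption vectors in $[0,1]^d$, with means $r_i$ and $C_{\cdot,i}$. Every budget is $B=bT$, where $0<b\le1$. Resource 1 is time, and each pull uses exactly $b$ of it. As in [16], each arm has a reward oracle and a consumption oracle. Each is a unitary sending $|0\rangle$ to $\sum_\omega\sqrt{P(\omega)}|\omega\rangle|y(\omega)\rangle$, where $y$ is the corresponding random variable.

In each round the learner chooses an arm classically. It may apply each of that arm's oracles, or its inverse, once. The environment independently draws a reward and a consumption vector $c_t$ from the arm, credits the former, and debits and reveals the latter. Any instance-independent quantum computation is allowed between rounds.

The charge for a coherent consumption query is not specified in [16]. We use the same sampled charge in every round, and we reveal it because their Algorithm 2 tracks the remaining budget.

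The last round $\tau$ is the first in which a budget is exceeded, or $T$ if there is none. We count its reward; omitting it changes regret by at most 1. Let $n_i$ be the number of pulls of arm $i$, and let $B^{(\tau)}\ge-\mathbf 1$ be the vector of remaining budgets.

### 2.2 Primal-dual perspective

The normalized LP is
$$V=\max\{r^\top x: Cx\le b\mathbf 1,\ x\ge0\}.$$
The time constraint gives $\|x\|_1\le1$, so $V\le1$. Let $x^*$ be optimal, with support $\mathcal I^*$ and set of binding resources $\mathcal J^*$. As in [13, 16], we assume that $x^*$ is unique and $|\mathcal I^*|=|\mathcal J^*|$. Put $\chi=\min_{i\in\mathcal I^*}x_i^*$.

The instance has *gap at least $\delta$* if every feasible $x$ satisfies
$$r^\top x\le V-\delta\quad\text{whenever } x_i=0 \text{ for some } i\in\mathcal I^*,$$
$$r^\top x-\big(b-(Cx)_j\big)\le V-\delta\quad\text{for all } j\notin\mathcal J^*.$$
This is the primal form of the definition in [13, 16]. Write $\mathcal C(m,d,b,\delta)$ for the class of these instances.

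Let $\eta$ be dual optimal, so $\|\eta\|_1=V/b$. The reduced costs $\Delta_i=\eta^\top C_{\cdot,i}-r_i$ lie in $[0,1/b]$. They vanish on $\mathcal I^*$, and $\eta$ vanishes off $\mathcal J^*$.

Define $\mathrm{Reg}$ as $\mathrm{OPT}_{\mathrm{LP}}=TV$ minus the expected total reward. This is the quantity bounded in the proofs of [13, 16]. Optional stopping gives the identity behind [13, Proposition 1]:
$$\mathrm{Reg}=\mathbb E\Big[\sum_i\Delta_in_i+\eta^\top B^{(\tau)}\Big].\tag{1}$$

The next two lemmas let us dispense with $\chi$ and $\sigma$. They are proved in Appendix B.1.

**Lemma 1.** *Let $0\le\epsilon<\delta/4$. Suppose $x\ge0$, $Cx\le(1+\epsilon)b\mathbf 1$ and $r^\top x\ge V-\epsilon$. Then $x_i>0$ for $i\in\mathcal I^*$, and $(Cx)_j<(1-\epsilon)b$ for $j\notin\mathcal J^*$. If also $(Cx)_j\ge(1-\epsilon)b$ on a set $J$ with $|J|\ge|\operatorname{supp}x|$, then $\operatorname{supp}x=\mathcal I^*$ and $J=\mathcal J^*$.*

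We apply the last statement to vertices of perturbed LPs, taking $J$ to be the set of tight resource constraints.

**Lemma 2.** *We have $|\mathcal J^*|\le1/\delta$. If $y\ge0$ and $C^\top y\ge r$, then $\|y-\eta\|_1\le5(b\|y\|_1-V)/(b\delta)$.*

### 2.3 Quantum mean estimators

**Lemma 3** ([5, 6]). *Let $0<\epsilon\le1$ and $0<p\le1/2$. Each of the following can be done with failure probability at most $p$.*

1. *For a variable in $[0,1]$ with mean $a$, estimate $\sqrt a$ within $\epsilon$ using $O(\epsilon^{-1}\log(1/p))$ queries.*
2. *For a variable in $[0,1]^d$, estimate its mean within $\epsilon$ in $\ell_\infty$ using $(\sqrt d/\epsilon)\,\mathrm{polylog}(d/(\epsilon p))$ queries.*

For part 1, [5, Theorem 12] and a median give $|\hat a-a|\le2\pi\sqrt a/M+\pi^2/M^2$ with $O(M\log(1/p))$ queries. This implies $|\sqrt{\hat a}-\sqrt a|\le3\pi/M$.

## 3 Lower Bounds for Problem-Dependent Quantum BwK

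We use two families of instances. In the first, each suboptimal arm costs $\Omega(1/b)$ per pull and must be ruled out with high confidence. In the second, the two optimal arms consume almost equally, so the learner has little control over the remaining budget.

**Theorem 1 (Main theorem, lower bound).** *There are universal constants $c,\delta_0>0$ such that the following holds. Let $m\ge3$, $d\ge2$, $b\le1/16$, $\delta\le\delta_0$ and $T\ge Q^A$. If $d>2$, assume also $\delta\le b$. Every quantum algorithm has an instance in $\mathcal C(m,d,b,\delta)$ on which*
$$\mathrm{Reg}\ge c\Big(\frac{m\log T}{b\log(1/b)}+\frac1{b\delta}\Big).$$

The proof is in Appendix A. The condition $\delta\le b$ lets us add unused resources, and every instance with a non-binding resource satisfies it.

The first term is also a lower bound on regret against the optimal policy. The second is specific to the LP benchmark and to sampled charging. It holds even for a learner that knows the instance.

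## 4 A Matching Quantum Algorithm

### 4.1 Algorithm

Set $\gamma=\delta/40$, $\rho_0=b^2\delta\gamma/10$ and $H=6/\gamma$. Estimates of entries of $r$ and $C$ are clipped to $[0,1]$, and the time row is always exact. If an instruction cannot be carried out, the algorithm plays arbitrarily from then on.

**Phase I: finding the optimal arms.** Repeat the following attempt with fresh data until one is accepted, at most $\lceil3\log_2T\rceil$ times. Each estimate in Steps 2 and 3 is made with failure probability $T^{-4}$.

*Step 1 (guess).* Each arm starts with width $\rho_i=1$, credit 0, and estimates $\hat r_i=1$ and $\hat C_{j,i}=0$ for $j\ge2$. Repeat:

- Compute an optimal vertex $x$ and a dual optimum $y$ of the LP with data $(\hat r,\hat C)$. If $\rho^\top x\le\rho_0$, go to Step 2.
- Call arm $i$ *active* if $\rho_i>\rho_0/2$. Raise each active arm's credit continuously at rate $x_i$ until one reaches $K/\rho_i$. This uses no pulls.
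- Pull that arm $K/\rho_i$ times, reset its credit and halve $\rho_i$. Use these pulls and Lemma 3 to renew its estimates so that
$$0\le\hat r_i-r_i\le\rho_i,\qquad0\le C_{j,i}-\hat C_{j,i}\le\rho_i.\tag{2}$$

The integer $K=\sqrt d\,\Lambda^{O(1)}$ is chosen so that (2) holds throughout an attempt except with probability $Q^{-A_1}$, for a large constant $A_1$. Since $b\|y\|_1=\hat r^\top x\le1$, the variable $b\,y^\top c_t$ always lies in $[0,1]$.

*Step 2 (verify the prices).* For each arm $i$, put $\mu_i=y^\top C_{\cdot,i}$ and run two tests.

- **(a)** If $b\le(4e)^{-4}$, let $s=\lceil16\log T/\log(1/b)+\Lambda\rceil$. Pull the arm at most $\lfloor4s/\sqrt b\rfloor$ times. It passes as soon as the observed values $b\,y^\top c_t$ sum to at least $s$.
- **(b)** If it has not passed, take $\alpha=b^{-1/2},b^{-1/2}/2,\dots$, ending with the first value below $\gamma/6$. For each $\alpha$, estimate $\zeta_i=\sqrt{\mu_i+\gamma}-\sqrt{r_i}$ within $\alpha$. The arm passes as soon as an estimate exceeds $\alpha$.

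*Step 3 (verify the mixture).* Sample the arms of $I=\operatorname{supp}x$ by measuring their oracles, to get estimates $\tilde r,\tilde C$ with entrywise error at most $b\gamma/2$. Accept if all arms passed, $\tilde r^\top x\ge b\|y\|_1-2\gamma$, and $\tilde Cx\le(1+2\gamma)b\mathbf 1$.

**Phase II: exhausting the binding resources.** Compute an optimal vertex $\tilde x$ and a dual optimum $\tilde\eta$ of the LP with data $(\tilde r,\tilde C)$ on the arms $I$. We will show that its support is $\mathcal I^*$ and its tight set is $\mathcal J^*$. Put
$$J=\mathcal J^*\setminus\{1\},\qquad w_j=(b\tilde\eta_j+\delta)/2,\qquad D_t=\sum_{l\le t}(c_l-b\mathbf 1).$$
In each round, with current overspend $D$, compute
$$\Phi(D)=\min\Big\{z+H^2\sum_{j\in J}\frac{w_j}{z-D_j}\ :\ z\ge3H,\ z>\max_{j\in J}D_j\Big\}.$$
Let $a_j=z-D_j$ at the minimizer. Set $\beta_1=b$ if $1\in\mathcal J^*$, and for $j\in J$ set
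$$\beta_j=\begin{cases}b(1+3\gamma),&D_j\le0,\\ b(1-3\gamma-6/a_j),&D_j>0.\end{cases}$$
Pull arm $i\in\mathcal I^*$ with probability $x_i(\beta)$, where $x(\beta)=\tilde C_{\mathcal J^*,\mathcal I^*}^{-1}\beta$. With the remaining probability *idle*: advance the internal clock $t$ without a pull, with $c_t=0$. Once that clock reaches $T$, play arbitrarily.

### 4.2 Regret analysis

Assume $T\ge Q^A$. Say that Phase I *succeeds* if it accepts a set $I\supseteq\mathcal I^*$ with estimates of the stated accuracy.

**Proposition 1 (Phase I).** *Phase I lasts $t_0\le\gamma bT/8$ rounds and succeeds with probability at least $1-2T^{-3}$. Its pulls satisfy*
$$\mathbb E\sum_i\Delta_in_i=O\Big(\frac{m\log T}{b\log(e/b)}+\frac{m\sqrt d\,\Lambda^{O(1)}}b\Big).$$

For the analysis, let the algorithm run for $T$ internal rounds even if a budget is exceeded. Let $U$ be the number of these rounds that come after the real game has ended.

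**Proposition 2 (Phase II).** *Condition on any successful Phase I. Then Phase II pulls only optimal arms, and $\mathbb E[U-\eta^\top D_T]\le O(1/(b\delta))$. This remains true if, in each round, an adversary moves up to $b\gamma/2$ probability mass among the optimal arms.*

Both propositions are proved in Appendix B. Applying (1) to the extended run gives
$$\mathrm{Reg}\le\mathbb E\Big[\sum_i\Delta_in_i-\eta^\top D_T+U\Big].$$
Failure of Phase I contributes $O(T^{-3}\cdot T/b)$. This proves the upper bound.

**Theorem 2 (Main theorem, upper bound).** *If $T\ge Q^A$, then on every instance of $\mathcal C(m,d,b,\delta)$ the algorithm, given $\delta$, satisfies*
$$\mathrm{Reg}\le O\Big(\frac{m\log T}{b\log(e/b)}+\frac1{b\delta}+\frac{m\sqrt d\,\Lambda^{O(1)}}b\Big).$$

Under the hypotheses of Theorem 1, the two bounds agree up to universal constants whenever $\log T\ge\sqrt d\,\Lambda^A$ or $1/\delta\ge m\sqrt d\,\Lambda^A$.

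If $\delta$ is unknown, the algorithm can be run with $1/\sqrt{\log T}$ in its place. As $T\to\infty$, this gives the same bound on the coefficient of $\log T$ for every fixed nondegenerate instance.

## 5 Robustness of Re-solving to Inexact LP Solutions

Phase II of [16] solves the LP for the remaining budget in every round and samples an arm from the normalized solution. To isolate the solver's error, we give this rule the true means and start it at round 1. As in [16, Assumption 2], we take all arms optimal and all resources binding.

With $s$ rounds and budget vector $R_s$ left, let $q_s$ be a normalized optimum of
$$\max\{r^\top\xi:C\xi\le R_s,\ \xi\ge0\}.$$
Ties and zero solutions may be handled by any fixed rule. An *$\varepsilon$-inexact re-solving policy* plays a distribution $p_s$ within total variation distance $\varepsilon$ of $q_s$.

**Theorem 3 (Accuracy threshold).** *Fix a nondegenerate instance with $m=d\ge2$ in which all arms are optimal and all resources bind. Let $\varepsilon=\kappa/\log T$ with $\kappa>0$ fixed, and let $T\to\infty$.*

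1. *If $\kappa<\chi$, every $\varepsilon$-inexact re-solving policy has regret $O(1)$.*
2. *If $\kappa>\chi$, the worst regret of such a policy is $T^{1-\chi/\kappa+o(1)}$.*

*For every fixed $\varepsilon\in(0,1/4]$, the worst regret is $\Omega(T)$. Implied constants depend on the instance and on $\kappa$ or $\varepsilon$.*

Appendix C proves the theorem and converts it, up to instance-dependent constants, to the solver accuracy used in [16]. Their relative accuracy of order $1/\log^2T$ can therefore be relaxed in this setting to order $1/\log T$, and no further.

The hypothesis of [16, Proposition 5], read alone, permits constant relative accuracy. Theorem 3 shows that this is insufficient for re-solving even with exact means. Their Theorem 3 imposes an additional accuracy condition and is not affected. By Proposition 2, our Phase II does tolerate an error independent of $T$.

## 6 Conclusion

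With sampled, observed consumption, and in the parameter range stated after Theorem 2, the minimax problem-dependent regret of quantum BwK against the LP value has order $m\log T/(b\log(1/b))+1/(b\delta)$. In the setting of Section 5, re-solving has a sharp accuracy threshold at $\chi/\log T$. We leave two questions:

- How much of the horizon-free term $m\sqrt d\,\Lambda^{O(1)}/b$ is necessary?
- Can the term $1/(b\delta)$ be attained without knowing $\delta$, while keeping the same coefficient of $\log T$?

## References

[1] S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[3] A. Badanidiyuru, R. Kleinberg and A. Slivkins. Bandits with knapsacks. J. ACM 65(3), 2018.

[4] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput. 41(6), 2012.

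[5] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. Contemp. Math. 305, 2002.

[6] A. Cornelissen, Y. Hamoudi and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC, 2022.

[7] A. Flajolet and P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.

[8] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab. 14(3), 1982.

[9] S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. Math. Oper. Res. 37(2), 2012.

[10] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

[11] S. Kerimov, I. Ashlagi and I. Gurvich. Dynamic matching: characterizing and achieving constant regret. Management Science, 2024.

[12] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math. 6(1), 1985.

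[13] X. Li, C. Sun and Y. Ye. The symmetry between arms and knapsacks: a primal-dual approach for bandits with knapsacks. ICML, 2021.

[14] M. Liu, Z. Li and J. C. S. Lui. Quantum multi-armed bandits and linear bandits: lower bounds and algorithms. arXiv:2608.14319.

[15] S. Senge. LAIF: Autoresearch for the rest of us, Section 10.30.27. arXiv:2612.01141.

[16] Y. Su, Z. Yang, P. Huang, T. Li and Y. Ye. Quantum algorithms for bandits with knapsacks with improved regret and time complexities. arXiv:2507.04438.

[17] Z. Wan, Z. Zhang, T. Li, J. Zhang and X. Sun. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. AAAI, 2023.

[18] On regret bounds of quantum bandit algorithms. arXiv:2612.32696.

## Appendix A Proof of Theorem 1

It suffices to prove each term separately. All rewards below are deterministic. Resources $3,\dots,d$ are never consumed, so their gap condition is exactly $\delta\le b$.

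### A.1 The logarithmic term

**Instances.** Arm $m$ has reward $1/2$ and uses only time. Each arm $k<m$ has reward 1 and uses one unit of resource 2 with probability $\mu_k=b/u_k$.

- The *baseline* has $u_1=1/4$ and $u_k=b$ for $1<k<m$.
- An *$i$-alternative*, for $1<i<m$, changes $u_i$ to any value in $[3/8,1/2]$.

For $\mu_k=\sin^2\theta$, the consumption oracle rotates a qubit by $\theta$ and then writes the consumption vector reversibly.

Let $u=\max_ku_k$. The unique optimum puts weight $u$ on the maximizing arm and $1-u$ on arm $m$. The prices and reduced costs are
$$\eta_1=\frac1{2b},\qquad\eta_2=\frac u{2b},\qquad\Delta_k=\frac{(u-u_k)\mu_k}{2b}\quad(k<m).$$
Every other $u_k$ is at most $u-1/8$. Removing the maximizing arm therefore loses at least $1/16$, and removing arm $m$ loses $(1-u)/2\ge1/4$. So all these instances are in the class.

We may assume $\mathrm{Reg}\le2\sqrt T$ on all of them, since otherwise the bound holds already.

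**An alternative arm is pulled often.** Fix an $i$-alternative and let
$$W=\sum_k\Delta_kn_k+\eta^\top B^{(\tau)}+\eta_2.$$
Then $W\ge0$, and $\mathbb EW\le2\sqrt T+1/b$ by (1).

Suppose $n_i\le T/16$, so that $\mu_in_i\le B/6$. If $\sum_{k\ne i,m}\mu_kn_k\ge B/3$, then $W\ge T/48$, because $\Delta_k\ge\mu_k/(16b)$.

Otherwise $M:=\sum_{k<m}\mu_kn_k\le B/2$. Let $S$ be the consumption of resource 2. As a function of time, $(3/2)^Se^{-M/2}$ is a supermartingale. Hence
$$\Pr(S\ge3B/4,\ M\le B/2)\le e^{-B/20}.$$
If $S<3B/4$, then $W\ge\eta_2B/4\ge T/48$. Markov's inequality now gives
$$\Pr(n_i\le T/16)\le\frac{48(2\sqrt T+1/b)}T+e^{-B/20}\le T^{-1/4}.\tag{3}$$

**Extrapolation to the baseline.** Let
$$n=\Big\lfloor\frac{\log T}{64\log(40/\sqrt b)}\Big\rfloor\le T/16.$$
Let $F(\theta)=\Pr(n_i\le n)$ when $\mu_i=\sin^2\theta$ and the other arms are as in the baseline.

Consider the probability of a complete classical transcript with at most $n$ pulls of arm $i$. It is a polynomial in $\cos\theta$ and $\sin\theta$. Each such pull contributes degree at most 2 through its query and degree 2 through its charge. Nothing else depends on $\theta$. Summing over transcripts, $F$ has degree at most $4n$.

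With $v=\tan(\theta/2)$, the function $P(v)=(1+v^2)^{4n}F(\theta)$ is therefore a polynomial of degree at most $8n$. The alternatives have $\sin\theta\in[\sqrt{2b},\sqrt{8b/3}]$. They correspond to a $v$-interval in $[0,1]$ of length $\ell\ge\sqrt b/10$, on which $|P|\le2^{4n}T^{-1/4}$ by (3).

By the extremal property of Chebyshev polynomials, $|P(1)|$ is at most $(4/\ell)^{8n}$ times the maximum of $|P|$ on that interval. Thus
$$F(\pi/2)\le(40/\sqrt b)^{8n}T^{-1/4}\le T^{-1/8}\le1/2.$$

In the baseline, each of the $m-2$ suboptimal arms consequently has $\mathbb En_i\ge(n+1)/2$, and its reduced cost is at least $3/(32b)$. By (1) and $T\ge Q^A$,
$$\mathrm{Reg}\ge\frac{3(m-2)(n+1)}{64b}-\frac1{8b}=\Omega\Big(\frac{m\log T}{b\log(1/b)}\Big).$$

**Comparison with the optimal policy.** In any of these instances, pull the maximizing arm while at least one unit remains, and then pull arm $m$. The leftover is below 1 except with probability $e^{-B/4}$. So this policy earns at least $TV-\eta_2(1+Be^{-B/4})\ge TV-1/b$. The same lower bound therefore holds against the optimal policy. ∎

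### A.2 The horizon-free term

Put $h=1/(8\delta)$. Two arms, $+$ and $-$, have rewards $\frac12\pm\frac1{4h}$. They use one unit of resource 2 with probability $(1\pm1/h)b$. The other arms have reward 0 and consume like arm $+$.

The unique optimum mixes $+$ and $-$ equally, with $\eta_1=\eta_2=1/(4b)$. Removing $+$ loses $1/(4h)$, and removing $-$ loses $1/(4(h+1))$. Both losses are at least $\delta$. By (1),
$$\mathrm{Reg}\ge\mathbb EW-\frac1{4b},\qquad W=\frac{T-\tau}4+\frac{B_2^{(\tau)}+1}{4b}\ge0.$$

Generate each charge by comparing an independent uniform variable with the chosen arm's mean. Whatever the learner does, the charges then lie between two i.i.d. Bernoulli sequences with means $(1\pm1/h)b$.

Let $s=\lceil h^2/b\rceil$ and $s'=\lceil h/b\rceil$. Condition on the history through round $T-s$. If the game has ended, then $W\ge h/(4b)$. Otherwise there are two cases.

- At least $h^2$ units remain. If the upper sequence sums to at most $h^2-h$ over the last $s$ rounds, then at least $h$ units are left over.
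- Fewer than $h^2$ units remain. If the lower sequence sums to at least $h^2$ over the next $s-s'$ rounds, then $\tau\le T-s'$.

Either event gives $W\ge h/(4b)$. Both binomial sums have mean $h^2+O(h)$ and variance $\Theta(h^2)$, uniformly in $b\le1/16$. For small enough $\delta_0$, the Berry–Esseen theorem gives each event probability at least a universal $c'>0$. Hence $\mathrm{Reg}\ge(c'h-1)/(4b)=\Omega(1/(b\delta))$. ∎

## Appendix B Proofs for the Matching Algorithm

### B.1 Proofs of Lemmas 1 and 2

*Lemma 1.* The point $x'=x/(1+\epsilon)$ is feasible, and $r^\top x'\ge V-2\epsilon>V-\delta$. So its support contains $\mathcal I^*$.

If $(Cx)_j\ge(1-\epsilon)b$, then $b-(Cx')_j\le2\epsilon$. Hence $r^\top x'-(b-(Cx')_j)\ge V-4\epsilon>V-\delta$, which forces $j\in\mathcal J^*$.

The last claim follows by the counting argument of [13]:
$$|\mathcal I^*|\le|\operatorname{supp}x|\le|J|\le|\mathcal J^*|=|\mathcal I^*|.\qquad∎$$

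*Lemma 2.* Setting a positive coordinate $x_i^*$ to zero loses at most $x_i^*$. Thus $x_i^*\ge\delta$, and $|\mathcal J^*|=|\mathcal I^*|\le1/\delta$.

Next let $\beta=b\mathbf 1-\frac{b\delta}5\operatorname{sign}(y-\eta)$, and let $x$ be an optimal vertex for the right-hand side $\beta$. Since $(1-\delta/5)x^*$ is feasible for that LP, Lemma 1 applies with $\epsilon=\delta/5$. So $x$ has support $\mathcal I^*$ and tight set $\mathcal J^*$, and
$$\eta^\top\beta=r^\top x\le y^\top Cx\le y^\top\beta.$$
Expanding $(y-\eta)^\top\beta\ge0$ gives the claim. ∎

### B.2 Proof of Proposition 1

Fix an attempt, and call $\sum_i\Delta_in_i$ over its pulls its *cost*. Let $G$ be the event that (2) always holds.

Let $F$ be the event that some estimate in Steps 2–3 is inaccurate, or that test (a) passes an arm with $\mu_i\le1$. For one such arm, a Chernoff bound gives passing probability at most $(4e\sqrt b)^s\le b^{s/4}\le T^{-4}$. All attempts together involve fewer than $T$ estimates and tests. So $F$ occurs in some attempt with probability at most $T^{-3}$.

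**Soundness.** Off $F$, every arm that passes has $\mu_i+\gamma\ge r_i$. If the attempt is accepted, then
$$V=r^\top x^*\le y^\top Cx^*+\gamma\le b\|y\|_1+\gamma.$$
The checks in Step 3 then give $r^\top x\ge V-4\gamma$ and $Cx\le(1+3\gamma)b\mathbf 1$. Lemma 1 yields $I\supseteq\mathcal I^*$. This argument does not use $G$.

**Cost of Step 1 on $G$.** Let $\hat V=\hat r^\top x$. By (2),
$$\hat V\ge V,\qquad r^\top x\ge\hat V-\rho^\top x,\qquad Cx\le(b+\rho^\top x)\mathbf 1.$$
Therefore
$$\Delta^\top x+(\hat V-V)\le2\rho^\top x/b.\tag{4}$$

While $\rho^\top x>\rho_0$, the active arms contribute at least half of $\rho^\top x$. In particular, some credit is increasing. Let $u$ denote the continuous time in which credits grow.

Each arm has $O(\Lambda)$ active widths, and $\int\rho_ix_i\,du\le K$ at each width. An arm is never pulled more often than its total credit. So the cost of Step 1 is at most
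$$\int\Delta^\top x\,du\le\frac4b\sum_i\int_{i\text{ active}}\rho_ix_i\,du=O(mK\Lambda/b).$$

At termination, Lemma 1 gives $I=\mathcal I^*$, so Step 3 costs nothing. Also $C^\top y\ge\hat C^\top y\ge\hat r\ge r$. Lemma 2 and (4) give
$$\|y-\eta\|_1\le10\rho_0/(b^2\delta)=\gamma.$$
It follows that $h_i:=\mu_i-r_i+\gamma\ge\max\{\gamma,\Delta_i\}$.

**Cost of Step 2 on $G$.** If test (a) uses $N$ pulls, Wald's identity gives $b\mu_i\mathbb EN\le s+1$. Its expected cost is therefore at most $(\mu_i+\gamma)\mathbb EN=O(s/b)$.

If $\mu_i\ge b^{-1/2}$, the full-length sum in test (a) has mean at least $4s-1$. The arm then fails that test with probability at most
$$\exp\big(s-(1-1/e)(4s-1)\big)\le e^{-s}\le b.$$

In test (b), accuracy $\alpha$ takes $O(\log T/(\alpha\sqrt b))$ pulls. This follows from Lemma 3 applied to $b\,y^\top c$ and to the reward, since $v\mapsto\sqrt{v^2+\gamma}$ is 1-Lipschitz. Moreover,
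$$\zeta_i=\sqrt{r_i+h_i}-\sqrt{r_i}\ge\frac{h_i}{2\sqrt{1+h_i}}\ge\frac\gamma3.$$

Off $F$, the arm passes no later than the first $\alpha<\zeta_i/2$. Summing the geometric series, test (b) costs
$$O\Big(\frac{h_i\log T}{\zeta_i\sqrt b}\Big)=O\Big(\sqrt{(1+h_i)/b}\,\log T\Big).$$
If $\mu_i<b^{-1/2}$, this is $O(b^{-3/4}\log T)$. Otherwise it is $O(\log T/b)$, and either it is incurred with probability at most $b$, or $b>(4e)^{-4}$.

In every case, the expected cost of Step 2 per arm, excluding $F$, is
$$O\Big(\frac{\log T}{b\log(e/b)}+\frac\Lambda b\Big).$$

**Repetition.** On $G\setminus F$, all arms pass and both checks of Step 3 hold. So each attempt is accepted with probability at least $1/2$.

Whatever the estimates are, Step 1 uses at most $4mK/\rho_0$ pulls, and a whole attempt uses at most $A_1^{O(1)}Q^{O(1)}\log T$. These exponents do not depend on $A_1$. Each pull costs at most $1/b$. For large $A_1$, and then large $A$, the events $G^c$ and $F$ add $O(\log T)$ to the expected cost.

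The expected number of attempts is at most 2, and all are rejected with probability at most $T^{-3}$. Finally, $t_0\le Q^{O(1)}\log^2T\le\gamma bT/8$. ∎

### B.3 Proof of Proposition 2

We use a drift bound in the style of [8].

**Lemma 4.** *Let $Z_t$ be adapted, with $Z_0$ fixed and $Z_{t+1}\le Z_t+Y_{t+1}$. Suppose $|Y_{t+1}|\le2$ and $\mathbb E_tY_{t+1}^2\le12b$, and suppose $\mathbb E_tY_{t+1}\le-\gamma b$ whenever $Z_t>0$. Then $\mathbb E(Z_n^+)^2\le(28/\gamma)^2$ for $n\ge2Z_0^+/(\gamma b)$.*

*Proof.* Put $\lambda=\gamma/14$, $\vartheta=7\lambda^2b$, $g(z)=e^{\lambda z^+}-1$ and $f(z)=g(z)-\lambda z^+$. Then $f'=\lambda g\ge0$, and $f''\le\lambda^2(g+1)$ almost everywhere. Since $6e^{2\lambda}\le7$, Taylor's theorem gives
$$\mathbb E_tf(Z_{t+1})-f(Z_t)\le-2\vartheta g(Z_t)+\vartheta\big(g(Z_t)+1\big)\le\vartheta\big(1-f(Z_t)\big).$$
Hence $\mathbb Ef(Z_n)\le1+e^{\lambda Z_0^+-\vartheta n}\le2$. Now use $f(z)\ge(\lambda z^+)^2/2$. ∎

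**The basis.** Let $\tilde V=b\|\tilde\eta\|_1\le1$ be the estimated LP value. The point $x^*/(1+\gamma)$ is feasible for that LP, so $\tilde V\ge V-2\gamma$. Lemma 1 with $\epsilon=3\gamma$ shows that $\tilde x$ has support $\mathcal I^*$ and tight set $\mathcal J^*$.

Since $\tilde x$ is a vertex, $\tilde C_{\mathcal J^*,\mathcal I^*}$ is invertible. By complementary slackness, $\tilde\eta$ is supported on $\mathcal J^*$ and $\tilde r^\top x(\beta)=\tilde\eta^\top\beta$.

**The barrier.** Lemma 2 gives $\sum_{j\in J}w_j\le1$. Put $q_j=H^2w_j/a_j^2$. Optimality of $z$ gives $\sum_jq_j\le1$, with equality if $z>3H$. Hence
$$a_j\ge H\sqrt{w_j}\ge2,\qquad\sum_j\frac{w_j}{a_j}=\frac1H\sum_j\sqrt{w_jq_j}\le\frac1H.\tag{5}$$
In particular, $\Phi>4H$ implies $z>3H$. Since $a_j\ge3H$ when $D_j\le0$, we also have $\sum_{j:D_j\le0}q_j\le1/9$.

**The mixture is valid.** By (5),
$$\tilde\eta^\top\beta\ge\tilde V-3\gamma-12/H=\tilde V-5\gamma.$$
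Move the target along the segment from $b\mathbf 1$ to $\beta$. Consider the maximal initial part on which the resulting $x$ is nonnegative and satisfies $(Cx)_j\le b$ for $j\notin\mathcal J^*$.

On that closed part, $\|x\|_1\le1$, $Cx\le(1+4\gamma)b\mathbf 1$ and $r^\top x\ge V-8\gamma$. Lemma 1 with $\epsilon=8\gamma$ gives $x_i>0$ on $\mathcal I^*$ and $(Cx)_j<(1-8\gamma)b$ off $\mathcal J^*$. By continuity, the initial part is the whole segment.

So $x(\beta)$ is a subprobability vector on $\mathcal I^*$. It has total mass 1 if time binds.

**Drift.** Let $X=c_{t+1}-b\mathbf 1$. Estimation error and the adversary together move each mean consumption by at most $b\gamma$. Thus, for $j\in J$, we have $\mathbb E_tX_j^2\le3b$ and
$$\mathbb E_tX_j\le-2\gamma b-6b/a_j\ \text{ if }D_j>0,\qquad2\gamma b\le\mathbb E_tX_j\le4\gamma b\ \text{ if }D_j\le0.$$

For $a\ge2$ and $|v|\le1$,
$$\frac1{a-v}\le\frac1a+\frac v{a^2}+\frac{2v^2}{a^3}.$$
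Keeping $z$ fixed in the definition of $\Phi$ therefore gives
$$\Phi(D+X)-\Phi(D)\le Y:=\sum_{j\in J}q_j\big(X_j+2X_j^2/a_j\big).$$
Here $|Y|\le2$, and $\mathbb E_tY^2\le4\sum_jq_j\mathbb E_tX_j^2\le12b$. If $\Phi>4H$, then $\sum_jq_j=1$ and
$$\mathbb E_tY\le-\tfrac89\cdot2\gamma b+\tfrac19\cdot5\gamma b\le-\gamma b.$$

Lemma 4 applies to $\Phi(D_t)-4H$ and to each $-D_{t,j}$ with $j\in J$. All start at most $t_0$; for $\Phi$, take $z=t_0+3H$. Consequently, for $t\ge T/2$,
$$\mathbb E\,\Phi(D_t)^2=O(\gamma^{-2}),\qquad\mathbb E(-D_{t,j})^+\le28/\gamma.\tag{6}$$

**The loss.** If time binds, there is no idling and $D_{T,1}=0$. Otherwise $\eta_1=0$. So (6) gives $\mathbb E[-\eta^\top D_T]\le28/(b\gamma)$.

A non-binding resource has drift at most $-2\gamma b$ throughout Phase II. By Azuma's inequality, its budget is exceeded with probability at most $e^{-\gamma^2b^2T/2}$. These resources add $O(1)$ to $\mathbb EU$.

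Cumulative consumption never decreases. So if a resource in $J$ is exceeded by round $T-s$, then
$$\Phi(D_{T-s})>\max_{j\in J}D_{T-s,j}>bs.$$
By (6), this has probability $O((\gamma bs)^{-2})$ for $s\le T/2$. By monotonicity the same bound, with a larger constant, holds for all $s\le T$. Summing $\min\{1,O((\gamma bs)^{-2})\}$ over $s$ gives $\mathbb EU=O(1/(b\gamma))$. ∎

## Appendix C Proof of Theorem 3

Constants in this appendix may depend on the instance. The matrix $C$ is invertible and $\Delta=0$. Also $\eta>0$: if $\eta_j=0$, then $x^*-vC^{-1}e_j$ would be a second optimum for small $v>0$.

**The re-solving process.** Let $z_s=C^{-1}R_s/s$. Its coordinates sum to 1, and $z_T=x^*$. If $z_s\ge0$, then no budget is exceeded and $sz_s$ is the unique residual optimum, so $q_s=z_s$.

Let $S$ be the largest $s\ge1$ with $z_s\not\ge0$, and put $S=0$ if there is none. If $c$ is the next consumption vector, then
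$$z_{s-1}=z_s-\frac{C^{-1}c-z_s}{s-1},\qquad\mathbb E[C^{-1}c\mid\text{past}]=p_s.$$
For $s\ge\max\{S,1\}$ we obtain
$$z_s=x^*-\sum_{l=s+1}^T\frac{p_l-z_l}{l-1}+M_s.\tag{7}$$
Here $M$ is a martingale as $s$ decreases. We stop it at $S$, and its increments are $O(1/(l-1))$. The maximal Azuma inequality gives a constant $c_0>0$ such that
$$\Pr\Big(\max_{l\ge s}\|M_l\|_\infty\ge\alpha\Big)\le2me^{-c_0\alpha^2s}.\tag{8}$$
The sum $\sum_{l=s+1}^T1/(l-1)$ lies between $\log(T/s)$ and $\log(T/s)+1$.

**Upper bounds.** By (1),
$$\mathrm{Reg}\le\mathbb E\,\eta^\top R_{S+1}=\mathbb E\big[(S+1)r^\top z_{S+1}\big]\le1+\mathbb ES.$$
By (7), the event $S\ge s\ge1$ implies
$$\|M_S\|_\infty>\chi-\varepsilon\big(\log(T/s)+1\big).$$

If $\kappa<\chi$, the right side is at least $(\chi-\kappa)/2$ for large $T$. Summing (8) over $s$ gives $\mathbb ES=O(1)$.

If $\kappa>\chi$, take $s=\lceil T^{1-\chi/\kappa+\nu}\rceil$ for any small fixed $\nu>0$. The right side is then at least $\kappa\nu/2$ for large $T$, so $\mathbb ES\le s+o(1)$.

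**Lower bounds.** Choose $i$ with $x_i^*=\chi\le1/2$. Let the policy set $p_{s,i}=\min\{1,q_{s,i}+\varepsilon\}$ and scale the other probabilities down.

Fix $\nu>0$ with $\nu<\min\{\chi/\kappa,\,1-\chi/\kappa\}$, and put $s_0=\lceil T^{1-\chi/\kappa-\nu}\rceil$. By (8), with probability tending to 1 we have $\|M_l\|_\infty<\kappa\nu/2$ for all $l\ge s_0$.

On that event, for $l\ge\max\{S,s_0\}$, equation (7) keeps every coordinate other than $i$ above $\chi/2$. It also keeps coordinate $i$ below $3/4$, so $p_{l,i}-z_{l,i}=\varepsilon$ for $l>\max\{S,s_0\}$. If $S<s_0$, then
$$z_{s_0,i}\le\chi-\varepsilon\log(T/s_0)+\kappa\nu/2=-\kappa\nu/2+o(1)<0,$$
a contradiction. So, with probability tending to 1, $S\ge s_0$ and $z_{S,i}<0$.

Condition on any history up to $S$ with these two properties. Let $N$ be the number of further rounds played. The quantity $(C^{-1}R_s)_i$ starts negative, and in each round it falls by $p_{s,i}\ge\varepsilon$ in conditional expectation. Therefore
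$$\mathbb E(C^{-1}B^{(\tau)})_i\le-\varepsilon\,\mathbb EN,\qquad B_1^{(\tau)}=b(S-N).$$
Together these give $\mathbb E\|B^{(\tau)}\|_1=\Omega(\varepsilon S)$.

On every history, $\eta^\top(B^{(\tau)}+\mathbf 1)$ is nonnegative and at least $(\min_j\eta_j)(\|B^{(\tau)}\|_1-d)$. By (1),
$$\mathrm{Reg}\ge\Omega(\varepsilon s_0)-O(1).$$
Since $\nu$ can be arbitrarily small, part 2 follows.

For fixed $\varepsilon\le1/4$, repeat the argument with $s_0=\lceil Te^{-2\chi/\varepsilon}\rceil$ and martingale threshold $\chi/2$. This gives linear regret. ∎

**Conversion to solver accuracy.** In [16], relative accuracy $\varepsilon$ means that the returned solution is $\varepsilon s$-feasible and $\varepsilon s$-optimal. Moving an $\varepsilon$ fraction of an exact solution's mass between arms has both properties, because all coefficients lie in $[0,1]$. So the lower bounds apply to such solvers.

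Conversely, suppose $z_s\ge0$ and $\xi$ has both properties. Then $C\xi-R_s\le\varepsilon s\mathbf 1$ and $\eta^\top(C\xi-R_s)\ge-\varepsilon s$. Since $\eta>0$, it follows that $\|\xi-sz_s\|_1=O(\varepsilon s)$. Normalizing $\xi$ gives total variation error $O(\varepsilon)$. The upper bounds used accuracy only while $z_s\ge0$, so they apply as well, with $\varepsilon$ multiplied by a constant.
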